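# A provably accurate one-pass method with near-optimal memory for streaming inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a streaming inverse problem, the rows of the forward matrix and the corresponding measurements are seen once and then discarded. Limited memory Krylov methods handle this situation by carrying a few vectors from one block of data to the next. It has not been known how many vectors are needed to approximate the edge-preserving solution that would be computed from all the data.

We show that, up to logarithmic factors, this number is the number of degrees of freedom $\nu$ of the regularized fit. For any forward matrix, any $\ell_1$ regularization matrix, and any order of the rows, our method stores about $\nu/\delta^2$ vectors. Under white noise of variance $\sigma^2$, it reproduces the data misfit near the solution with an error of order $\delta\sigma^2\nu$. The misfit itself is of order $\sigma^2m$ for $m$ rows. The method sketches a running prediction of the data and accumulates the backprojected prediction residual exactly. We also prove worst-case lower bounds for total variation. Every one-pass method needs the order of $\nu$ bits per unknown to return a regular solution that fits the data, even if the rows arrive in random order, and the factor $\delta^{-2}$ is necessary for reproducing the misfit.

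## 1. Introduction

We study edge-preserving reconstruction from data that can be read only once. The measurements are
$$
d=Ax_{\rm true}+e,\qquad A\in\mathbb R^{m\times n},\qquad e\sim\mathcal N(0,\sigma^2I), \tag{1.1}
$$
and $F(x)=\|Ax-d\|^2$ denotes the data misfit. Norms without a subscript are 2-norms. Given a regularization matrix $\Psi\in\mathbb R^{r\times n}$, typically a discrete gradient, we want to minimize
$$
\mathcal J_{\epsilon,\lambda}(x)=\tfrac12F(x)+\lambda\mathcal R_\epsilon(x),\qquad 
\mathcal R_\epsilon(x)=\sum_{j=1}^r\sqrt{(\Psi x)_j^2+\epsilon^2}, \tag{1.2}
$$
or to solve the constrained problem
$$
\min_{x\in\mathcal K}F(x),\qquad \mathcal K=\{x:\|\Psi x\|_1\le\rho\}. \tag{1.3}
$$

The majorization-minimization generalized Krylov subspace method (MM-GKS) [2] is a standard solver for (1.2). Pasha, de Sturler, and Kilmer [1] gave a limited memory variant, LM-MM-GKS, and proved its convergence when all of $A$ is available. They also proposed a streaming version, s-LM-MM-GKS, which solves one problem per block of rows and passes a compressed basis to the next block; see also [3, 4]. Its purpose is to approximate the solution of the full problem, and its reported reconstructions are good. Their theorem does not give this approximation, however. If the last subproblem has a unique minimizer and is solved to convergence with fixed $\lambda$, the result does not depend on the earlier blocks at all. This raises the question of what has to be kept from past data, and how much memory that takes.

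Existing techniques do not settle this question. Accumulating $A^TA$ takes $n$ vectors. Sampled limited memory methods [5] revisit the data, streaming sparse regression [6] relies on statistical assumptions on the rows, and the deterministic sketch in [7] is for quadratic regularization. Sketches and coresets [8, 9, 10, 11] work in one pass, but their error is relative to the whole misfit, which is about $\sigma^2m$ and consists mostly of noise. Pilanci and Wainwright [12] showed that this loss is real: for standard random matrices $S$ with $k$ rows, an estimator based on $(SA,Sd)$ can lose a factor of order $m/k$ in squared error. Their iterative Hessian sketch removes the loss, but it needs a new pass for every iteration.

We show that one pass is enough. Let $\nu$ be the number of degrees of freedom of (1.3), defined in Section 2.2, and let $N\ge4\nu+1$. Our contributions are the following.

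1. We give a one-pass method that stores $N/\delta^2$ vectors, up to a squared logarithm, and approximates $F$ near the solution to within $O(\delta\sigma^2N)$ (Theorem 4.5). There are no conditions on $A$, $\Psi$, or the order of the rows.
2. From the stored vectors we recover the full-data solutions of (1.2) and (1.3) to a corresponding accuracy (Corollary 4.6). The parameters $\lambda$ and $\epsilon$ can be chosen after the pass.
3. We prove that every one-pass reconstruction method needs $\Omega(Nn)$ bits in the worst case (Theorem 5.1). This covers every compression strategy for s-LM-MM-GKS.
4. We prove that the factor $\delta^{-2}$ in the first result cannot be improved (Theorem 5.2).

Several ingredients come from earlier work. Centering a sketch at an estimate is the idea behind [12]. Sketched metrics in online learning appear in [13, 14], and the log-determinant argument is classical [15]. The entropy step is a form of the exponentiated gradient method [16] with a second-order correction as in [17]. Splitting a matrix into a low-rank part and a part with short columns is used to analyze the lasso in [18]. The information argument for Theorem 5.1 adapts the one for $\ell_\infty$ distances in [19]. The main new step is a predictor that uses only the sketch and whose cumulative error is bounded in terms of $\nu$, although neither $A$ nor its splitting is known in advance.

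Section 2 collects background. Section 3 describes the method, and Section 4 proves its accuracy. The lower bounds are in Section 5, followed by conclusions in Section 6.

## 2. Background

### 2.1. The streaming model

Let $a_t^T$ be row $t$ of $A$. The pairs $(a_t,d_t)$ arrive for $t=1,\dots,m$, and a past row can be neither reread nor regenerated. Blocks are processed row by row. The matrix, its row order, and $x_{\rm true}$ are arbitrary, but they do not depend on the noise or on the random choices of the method.

We assume that $\Psi$ and $\sigma$ are known, together with bounds
$$
\|\Psi x_{\rm true}\|_1\le\rho,\qquad \|x_{\rm true}\|\le\beta. \tag{2.1}
$$
The bound $\beta$ enters the memory requirement only through a logarithm. For a vector or matrix $f$ with $m$ rows, $f_{[t]}$ is obtained by setting all rows after row $t$ to zero. We write $F_t(x)=\|A_{[t]}x-d_{[t]}\|^2$ and $h=x-x_{\rm true}$. The letter $C$ denotes absolute constants.

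### 2.2. Degrees of freedom

**Definition 2.1.** Let $y=y(e)$ be the Euclidean projection of $e$ onto the polyhedron $A\mathcal K$. The number of *degrees of freedom* of (1.3) is
$$
\nu=\sigma^{-2}\,\mathbb E\,[e^Ty].
$$

By Stein's identity, $\nu$ is the expected trace of the influence matrix $\partial y/\partial e$ when (1.3) is applied to pure noise; see [20]. It is the analogue of the trace used in generalized cross validation, and it does not depend on $x_{\rm true}$. We also use
$$
\Phi=\max_{x\in\mathcal K}\big(2e^TAx-\|Ax\|^2\big)=2e^Ty-\|y\|^2 .
$$

**Lemma 2.2.**

(a) $\mathbb E\|y\|^2\le\sigma^2\nu$, $\ \mathbb E\Phi\le2\sigma^2\nu$, and $\operatorname{Var}\Phi\le4\sigma^4\nu$.

(b) For all $x$, $\ F(x)-F(x_{\rm true})\ge\frac12\|Ah\|^2-\Phi\max\{2,\|\Psi h\|_1/\rho\}$.

(c) If $A=Y+P\Psi$, where $\operatorname{rank}Y\le D$ and the columns of $P$ have norm at most $\tau$, then $\nu\le D+2(\tau\rho/\sigma)\sqrt{2\log 2r}$.

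*Proof.* (a) Since $0\in A\mathcal K$, we have $(e-y)^Ty\ge0$, which gives the first bound. The second follows from $\Phi\le 2e^Ty$. The function $\Phi=\|e\|^2-\operatorname{dist}(e,A\mathcal K)^2$ has gradient $2y$, so the third follows from the Gaussian Poincaré inequality.

(b) Let $\xi=\max\{2,\|\Psi h\|_1/\rho\}$. Then $h/\xi\in\mathcal K$, so $2e^TAh\le\xi\Phi+\frac12\|Ah\|^2$. Now use $F(x)-F(x_{\rm true})=\|Ah\|^2-2e^TAh$.

(c) Let $\Pi$ be the orthogonal projector onto the range of $Y$. Then
$$
e^Ty\le\tfrac12\|\Pi e\|^2+\tfrac12\|y\|^2+\rho\|P^T(I-\Pi)e\|_\infty .
$$
The three terms have expectations at most $\sigma^2D/2$, $\sigma^2\nu/2$, and $\rho\sigma\tau\sqrt{2\log2r}$. ∎

By (a) and (b), a solution $x_\rho$ of (1.3) satisfies
$$
\mathbb E\|A(x_\rho-x_{\rm true})\|^2\le8\sigma^2\nu. \tag{2.2}
$$
We therefore ask that the error caused by streaming be a small fraction of $\sigma^2\nu$.

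**Remark 1.** By (c), $\nu\le\operatorname{rank}A$, but $\nu$ can be much smaller. For the gradient on a square two-dimensional grid, the columns of the pseudoinverse $\Psi^\dagger$ have norm $O(\sqrt{\log n})$ [21]. Taking $P=A\Psi^\dagger$ and $D=1$ gives $\nu\le1+C\|A\|\rho\log(n)/\sigma$. A piecewise constant image with bounded contrast and boundaries of bounded relative length has $\rho=O(\sqrt n)$. For fixed $\|A\|/\sigma$, we then have $\nu=O(\sqrt n\log n)$.

### 2.3. Random sign matrices

Let $S=[s_1,\dots,s_m]\in\mathbb R^{k\times m}$ have independent entries $\pm1/\sqrt k$ with equal probabilities. We need two facts.

The first is the matrix deviation inequality [22, Theorem 1.4]. Let $\mathcal T\subset\mathbb R^m$ be bounded and contain $0$, let $u\ge0$, and let $g$ be a standard Gaussian vector. With probability at least $1-\exp(-u^2)$,
$$
\sup_{f\in\mathcal T}\big|\,\|Sf\|-\|f\|\,\big|\le\frac C{\sqrt k}\Big(\mathbb E\sup_{f\in\mathcal T}g^Tf+u\sup_{f\in\mathcal T}\|f\|\Big). \tag{2.3}
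$$

For the second, let each $g_i\in\mathbb R^k$ be a function of $e$ and $s_1,\dots,s_{i-1}$. For $a,b>0$,
$$
\mathbb P\Big(\exists t:\ \Big|\sum_{i\le t}s_i^Tg_i\Big|\ge a\ \text{ and }\ \sum_{i\le t}\|g_i\|^2\le b\Big)\le2\exp\Big(-\frac{ka^2}{2b}\Big). \tag{2.4}
$$
Indeed, $\exp\sum_{i\le t}\big(\xi s_i^Tg_i-\xi^2\|g_i\|^2/(2k)\big)$ is a nonnegative supermartingale, and its maximal inequality with $\xi=\pm ka/b$ gives (2.4).

## 3. A one-pass method with limited memory

### 3.1. The summary

For any vector $\hat d\in\mathbb R^m$,
$$
F(x)=\|Ax-\hat d\|^2-2z^Tx+\gamma,\qquad z=A^T(d-\hat d),\qquad \gamma=\|d\|^2-\|\hat d\|^2 .
$$
We store $z$ and $\gamma$ exactly and sketch only the first term. With $B=SA$ and $c=S\hat d$, this gives
$$
\widetilde F(x)=\|Bx-c\|^2-2z^Tx+\gamma. \tag{3.1}
$$
The choice $\hat d=d$ is the classical sketch, and $\hat d=0$ is the Hessian sketch of [12]. The error of (3.1) is governed by $\|Ax-\hat d\|$, so we want $\hat d$ close to the noise-free data $Ax_{\rm true}$.

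All four quantities in (3.1) are sums over the rows. Hence one pass suffices if we choose $\hat d_t$ while row $t$ is in memory. We take $\hat d_t=a_t^Tx_t$ for a running estimate $x_t$. This estimate need not be a good reconstruction, since only the sum of its squared errors on the current rows matters.

### 3.2. Initialization

Fix an integer $N\ge4\nu+1$. Replacing $d$, $x$, $A$, and $\beta$ by $d/\sigma$, $Nx/\rho$, $\rho A/(\sigma N)$, and $N\beta/\rho$ leaves $\nu$ unchanged. We may therefore work in units where
$$
\sigma=1,\qquad\rho=N. \tag{3.2}
$$
In these units, let $\mu=\beta^{-2}$.

Besides $x_t$, the method keeps positive weights $\eta_t\in\mathbb R^r$ and a positive vector $v_t=(v_t^+,v_t^-)\in\mathbb R^{2r}$. The difference $v_t^+-v_t^-$ serves as an estimate of $\Psi x_{\rm true}$. Initially $x_0=0$, and all entries of $\eta_0$ and $v_0$ are $1/r$. We write
$$
\operatorname{KL}(v,v')=\sum_j\big(v_j\log(v_j/v_j')-v_j+v_j'\big)\ge0 .
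$$

### 3.3. Updating the weights

When row $t$ arrives, we have $B_{t-1}=SA_{[t-1]}$. For $\eta>0$, define
$$
L(\eta)=\Psi^T\operatorname{diag}(\eta)^{-1}\Psi+\mu I,\qquad H(\eta)=B_{t-1}^TB_{t-1}+L(\eta),
$$
$$
q(\eta)=(H(\eta)+a_ta_t^T)^{-1}a_t,\qquad \kappa(\eta)=a_t^Tq(\eta),\qquad p(\eta)=\operatorname{diag}(\eta)^{-1}\Psi q(\eta).
$$
The number $\kappa\in[0,1)$ is the leverage of the new row, and $\partial\kappa/\partial\eta_j=p_j^2$. It is concave in $\eta$, because the minimum norm formula expresses it as a minimum of affine functions:
$$
\kappa(\eta)=\min\Big\{\xi^2+\|f\|^2+\|g\|^2/\mu+\sum_j\eta_j\pi_j^2:\ \xi a_t+B_{t-1}^Tf+g+\Psi^T\pi=a_t\Big\}.
$$
We set
$$
\eta_t=\arg\max_{\eta>0}\ \kappa(\eta)-18\operatorname{KL}(\eta,\eta_{t-1}). \tag{3.3}
$$
Since $\kappa$ is bounded and nondecreasing, the search can be restricted to a compact subset of $\{\eta\ge\eta_{t-1}\}$. So the maximizer exists, and it is unique by strict concavity.

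Let $L_t,H_t,q_t,\kappa_t,p_t$ denote the values at $\eta_t$. Stationarity in (3.3) and the definition of $q_t$ give
$$
\eta_{t,j}=\eta_{t-1,j}\exp(p_{t,j}^2/18), \tag{3.4}
$$
$$
H_tq_t=(1-\kappa_t)a_t,\qquad \|B_{t-1}q_t\|^2+\mu\|q_t\|^2+\sum_j\eta_{t,j}p_{t,j}^2=\kappa_t(1-\kappa_t). \tag{3.5}
$$
As in MM-GKS, a large $\eta_j$ permits an edge at position $j$. Here the weights depend only on the rows and on $S$, and they grow at the edges to which the rows are sensitive.

### 3.4. Updating the prediction

For $w=(x,v)$ and $w'=(x',v')$, let
$$
Q_t(w)=\|B_{t-1}x\|^2+\mu\|x\|^2+\sum_{j=1}^r\frac{(\Psi x-v^++v^-)_j^2}{\eta_{t,j}},
$$
$$
D_t(w,w')=\tfrac12Q_t(w-w')+\operatorname{KL}(v,v').
$$
With $\bar p_t=(p_t,-p_t)\in\mathbb R^{2r}$, we set
$$
w_t=(x_t,v_t)=\arg\min_{x,\ v\ge0}\ \tfrac12(a_t^Tx-d_t)^2+\tfrac12\sum_{j=1}^{2r}\bar p_{t,j}^2v_j+D_t(w,w_{t-1}). \tag{3.6}
$$
The objective is strictly convex and coercive. The infinite slope of the entropy at zero ensures $v_t>0$.

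> **Algorithm 3.1 (one-pass summary).**
>
> 1. Initialize $x_0,\eta_0,v_0$ as in Section 3.2, and set $B_0,c_0,z_0,\gamma_0$ to zero.
> 2. For $t=1,\dots,m$:
>    - Read $(a_t,d_t)$. Compute $\eta_t$ from (3.3) and then $(x_t,v_t)$ from (3.6).
>    - Set $\hat d_t=a_t^Tx_t$, and only then draw $s_t$.
>    - Set $B_t=B_{t-1}+s_ta_t^T$ and $c_t=c_{t-1}+\hat d_ts_t$.
>    - Set $z_t=z_{t-1}+(d_t-\hat d_t)a_t$ and $\gamma_t=\gamma_{t-1}+d_t^2-\hat d_t^2$.
>    - Discard $a_t$, $d_t$, $s_t$, and the previous state.
> 3. The summary at time $t$ is $\widetilde F_t(x)=\|B_tx-c_t\|^2-2z_t^Tx+\gamma_t$. To reconstruct, solve (1.2) or (1.3) with $\widetilde F=\widetilde F_m$ in place of $F$.

### 3.5. Computational and storage costs

The state consists of $kn+O(k+n+r)$ real numbers. Each row requires two smooth convex optimization problems, with $r$ and $n+2r$ unknowns. They involve only the current row, $B_{t-1}$, and $\Psi$, and no $n\times n$ matrix needs to be formed. Our analysis assumes that they are solved exactly.

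The final problem has the form (1.2) with $k$ rows and an additional linear term. It can be passed to LM-MM-GKS, with $B_m^Tc_m+z_m$ as the right-hand side of the normal equations.

## 4. Proof of accuracy

Throughout this section, $0<\delta\le\frac14$ and
$$
\Lambda=\log\Big(3mrN\big(1+\beta^2\|A\|^2/\sigma^2\big)\Big),\qquad k\ge C_0\,\frac{N\Lambda^2}{\delta^2}, \tag{4.1}
$$
where $C_0$ is a sufficiently large absolute constant. Note that $\Lambda>1$ and that the rescaling in Section 3.2 does not change $\Lambda$. The four lemmas use the units (3.2).

We begin with a converse to Lemma 2.2(c). The splitting is needed only in the analysis.

**Lemma 4.1.** For each $t$, there are an orthogonal projector $\Pi_t$ of rank at most $N$ and a matrix $P_t$ with columns of norm at most $1$ such that $(I-\Pi_t)A_{[t]}=P_t\Psi$.

*Proof.* The optimality condition for the projection $y$ is $(e-y)^TAx\le(e-y)^Ty$ for all $x\in\mathcal K$. Also, $(e-y)^Ty\le\Phi/2$. Hence
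$$
|(e-y)^TAx|\le\frac{\Phi}{2N}\|\Psi x\|_1\qquad\text{for all }x.
$$
By the Hahn–Banach theorem, there is a vector $\pi=\pi(e)$ with
$$
e^TA=y^TA+\pi^T\Psi,\qquad\|\pi\|_\infty\le\Phi/(2N).
$$
We take the one of least 2-norm, which is a measurable choice. Multiplying on the left by $e$ and taking expectations gives
$$
A=ZA+P\Psi,\qquad Z=\mathbb E[ey^T],\qquad P=\mathbb E[e\pi^T].
$$

The components of $e$ are orthonormal random variables. Bessel's inequality and Lemma 2.2(a) therefore give $\|Z\|_F^2\le\mathbb E\|y\|^2\le\nu$. In the same way, each column of $P$ has norm at most $(\mathbb E\Phi^2)^{1/2}/(2N)\le(2\nu+1)/(2N)\le\frac12$.

Using the SVD, write $Z=Z_1+Z_2$ with $\operatorname{rank}Z_1\le4\nu$ and $\|Z_2\|\le\frac12$. Then $A=Y+P'\Psi$, where $Y=(I-Z_2)^{-1}Z_1A$ has rank at most $N$, and $P'=(I-Z_2)^{-1}P$ has columns of norm at most $1$. Let $\Pi_t$ project onto the range of $Y_{[t]}$, and put $P_t=(I-\Pi_t)P'_{[t]}$. ∎

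Let $\mathcal B_t$ consist of an orthonormal basis for the range of $\Pi_t$ and the columns of $P_t$. Its elements are nonrandom, have norm at most $1$, and vanish after row $t$. Define
$$
|x|_t=\max\{\|A_{[t]}x\|,\ \|\Psi x\|_1/\sqrt N\},\qquad\theta=\frac{\delta}{6\sqrt\Lambda}.
$$
From $A_{[t]}x=\Pi_tA_{[t]}x+P_t\Psi x$, we obtain, for every $g\in\mathbb R^m$,
$$
|g^TA_{[t]}x|\le\big(\sqrt N\|A_{[t]}x\|+\|\Psi x\|_1\big)\max_{f\in\mathcal B_t}|g^Tf|\le2\sqrt N\,|x|_t\max_{f\in\mathcal B_t}|g^Tf|. \tag{4.2}
$$

**Lemma 4.2.** With probability at least $0.99$, the following hold for every $t$:
$$
\big|\,\|B_tx\|-\|A_{[t]}x\|\,\big|\le\theta|x|_t\qquad\text{for all }x, \tag{4.3}
$$
$$
\|Sf_{[i]}\|\le2\qquad\text{for all }f\in\mathcal B_t\text{ and all }i. \tag{4.4}
$$

*Proof.* The set $\{A_{[t]}x:|x|_t\le1\}$ has radius at most $1$. By (4.2), its expected Gaussian supremum is at most $C\sqrt{N\Lambda}$. Apply (2.3) with $u^2=\log(200m)$ and take a union bound over $t$. With probability at least $0.995$, all deviations are at most $C\sqrt{N\Lambda/k}\le\theta$, and (4.3) follows by homogeneity.

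There are at most $m^2(N+r)$ nonzero vectors $f_{[i]}$, each of norm at most $1$. Their expected Gaussian supremum is at most $C\sqrt\Lambda$. So (2.3) gives (4.4) with probability at least $0.995$. ∎

Let $T$ be the first $t$ at which (4.3) fails, and let $T=m$ if there is none. The event $\{t\le T\}$ is determined by $s_1,\dots,s_{t-1}$. On this event, (4.3) holds at all earlier times.

**Lemma 4.3.** For every realization of $S$,
$$
\sum_{t\le T}\kappa_t\le36N\Lambda,\qquad \max_j\sum_{t\le T}p_{t,j}^2\le36\Lambda .
$$

*Proof.* By (3.4), $\eta_{t,j}-\eta_{t-1,j}\le\eta_{t,j}p_{t,j}^2/18$. With (3.5), this gives
$$
\|\eta_t\|_1\le\|\eta_{t-1}\|_1+\kappa_t/18. \tag{4.5}
$$
We show by induction that $\|\eta_t\|_1\le3N\Lambda$ for $t\le T$. We have $\|\eta_0\|_1=1$. If the claim holds before time $t$, then (4.5) gives $\|\eta_i\|_1\le4N\Lambda$ for all $i\le t$.

Let $1\le i\le t$. The Cauchy–Schwarz inequality gives $\|\Psi x\|_1^2\le\|\eta_i\|_1\,x^TL_ix$. By (4.3) at time $i-1$ and $\theta^2\le1/(4\Lambda)$,
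$$
\|A_{[i-1]}x\|^2\le8\|B_{i-1}x\|^2+8\theta^2\|\Psi x\|_1^2/N\le8\,x^TH_ix .
$$
Thus $A_{[i]}^TA_{[i]}+L_i\preceq9(H_i+a_ia_i^T)$. It follows that $\kappa_i\le9\ell_i$, where
$$
\ell_i=a_i^T(A_{[i]}^TA_{[i]}+L_i)^{-1}a_i .
$$

Let $\varphi_i=\log\det(I+A_{[i]}L_i^{-1}A_{[i]}^T)$ and $\varphi_0=0$. The determinant formula for a rank-one update and $L_i\preceq L_{i-1}$ give
$$
\ell_i\le-\log(1-\ell_i)=\varphi_i-\log\det(I+A_{[i-1]}L_i^{-1}A_{[i-1]}^T)\le\varphi_i-\varphi_{i-1}.
$$
To bound $\varphi_t$, apply Fischer's determinant inequality to the range of $\Pi_t$ and its orthogonal complement. Since $L_t\succeq\mu I$ and $\Psi L_t^{-1}\Psi^T\preceq\operatorname{diag}(\eta_t)$,
$$
\varphi_t\le N\log(1+\|A\|^2/\mu)+\operatorname{tr}(P_t\Psi L_t^{-1}\Psi^TP_t^T)\le N\Lambda+\|\eta_t\|_1 .
$$
Combining these bounds with (4.5), we get
$$
\sum_{i\le t}\kappa_i\le9N\Lambda+9+\frac12\sum_{i\le t}\kappa_i .
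$$
Hence $\sum_{i\le t}\kappa_i\le36N\Lambda$, and $\|\eta_t\|_1\le1+2N\Lambda\le3N\Lambda$. This completes the induction.

Finally, (3.4) gives $\sum_{t\le T}p_{t,j}^2=18\log(r\eta_{T,j})\le18\log(3rN\Lambda)\le36\Lambda$. ∎

Next we bound the prediction error $\omega=\hat d-Ax_{\rm true}$.

**Lemma 4.4.** $\ \mathbb E\sum_{t\le T}\omega_t^2\le240N\Lambda$.

*Proof.* Let $u=\Psi x_{\rm true}$. Let $v_*$ consist of the positive and negative parts of $u$, and put $w_*=(x_{\rm true},v_*)$. Define
$$
V_t=\tfrac12\|B_t(x_t-x_{\rm true})\|^2+\tfrac\mu2\|x_t-x_{\rm true}\|^2+\sum_j\frac{(\Psi x_t-v_t^++v_t^-)_j^2}{2\eta_{t,j}}+\operatorname{KL}(v_*,v_t).
$$
Then $V_t\ge0$, and $V_0\le\frac12+N\log(rN)+2\le4N\Lambda$.

Condition on $e_i$ and $s_i$ for $i<t$, and write $\mathbb E_t$ for the conditional expectation. This fixes $w_{t-1}$, $\eta_t$, $q_t$, $\kappa_t$, and $p_t$. We drop the index $t$ from $a_t$, $q_t$, $\kappa_t$, and $p_t$, and write $\Delta w=(\Delta x,\Delta v)=w_t-w_{t-1}$.

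Since $D_t$ is a Bregman distance, stationarity in (3.6) gives the three-point identity
$$
(\omega_t-e_t)\omega_t+\tfrac12\sum_j\bar p_j^2(v_{t,j}-v_{*,j})=D_t(w_*,w_{t-1})-D_t(w_*,w_t)-D_t(w_t,w_{t-1}).
$$
The weights are nondecreasing, so $D_t(w_*,w_{t-1})\le V_{t-1}$. Therefore
$$
\omega_t^2+D_t(w_*,w_t)\le V_{t-1}+\tfrac12\sum_jp_j^2|u_j|+X, \tag{4.6}
$$
where
$$
X=e_t\omega_t-\tfrac12Q_t(\Delta w)-\operatorname{KL}(v_t,v_{t-1})-\tfrac12\sum_j\bar p_j^2v_{t,j}.
$$

We split the noise term as
$$
e_t\omega_t=\kappa e_t\omega_t+(1-\kappa)e_ta^T(x_{t-1}-x_{\rm true})+(1-\kappa)e_ta^T\Delta x .
$$
The first part is at most $\frac14\omega_t^2+\kappa^2e_t^2$. For the third part, (3.5) gives
$$
(1-\kappa)a^T\Delta x=(B_{t-1}q)^TB_{t-1}\Delta x+\mu q^T\Delta x+p^T(\Psi\Delta x-\Delta v^++\Delta v^-)+\bar p^T\Delta v .
$$
By Cauchy–Schwarz and (3.5), the first three terms together have absolute value at most $(\kappa(1-\kappa)Q_t(\Delta w))^{1/2}$. Hence
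$$
(1-\kappa)e_ta^T\Delta x\le\tfrac12\kappa(1-\kappa)e_t^2+\tfrac12Q_t(\Delta w)+e_t\bar p^T\Delta v .
$$

For scalars, $\sup_{v\ge0}\big(\xi v-\operatorname{KL}(v,v')\big)=v'(\exp\xi-1)$. We apply this to each component with $\xi=e_t\bar p_j-\bar p_j^2/2$. Since $\kappa^2+\frac12\kappa(1-\kappa)\le\kappa$, we obtain
$$
X\le\tfrac14\omega_t^2+\kappa e_t^2+(1-\kappa)e_ta^T(x_{t-1}-x_{\rm true})+\sum_jv_{t-1,j}\Big(\exp\big(e_t\bar p_j-\tfrac12\bar p_j^2\big)-1-e_t\bar p_j\Big).
$$
The last two terms have conditional mean zero, because $e_t$ is standard Gaussian. So $\mathbb E_tX\le\frac14\mathbb E_t\omega_t^2+\kappa$.

The column $s_t$ is drawn after $x_t$ is computed. It has mean zero and norm one. Averaging $\|B_t(x_t-x_{\rm true})\|^2$ over $s_t$ therefore gives $\|B_{t-1}(x_t-x_{\rm true})\|^2+\omega_t^2$, and
$$
\mathbb E_tV_t=\mathbb E_t\big[D_t(w_*,w_t)+\tfrac12\omega_t^2\big].
$$
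Substituting into (4.6) yields
$$
\mathbb E_t\big[V_t+\tfrac14\omega_t^2\big]\le V_{t-1}+\kappa_t+\tfrac12\sum_jp_{t,j}^2|u_j| .
$$
Multiply by the indicator of $\{t\le T\}$, which is fixed by the conditioning, and sum over $t$. Lemma 4.3 and $\|u\|_1\le N$ give $\frac14\mathbb E\sum_{t\le T}\omega_t^2\le(4+36+18)N\Lambda$. ∎

The vector $\omega$ depends on $S$, so (2.3) cannot be applied to it. However, $\omega_t$ depends only on the earlier columns of $S$, and this is enough for the main result.

**Theorem 4.5.** Let $A$ and $\Psi$ be arbitrary, let (1.1) and (2.1) hold, let $N\ge4\nu+1$, and let $k$ satisfy (4.1). With probability at least $0.95$, the summaries of Algorithm 3.1, expressed in the original units, satisfy
$$
|\widetilde F_t(x)-F_t(x)|\le\delta\left(\|A_{[t]}h\|^2+\sigma^2N\Big(1+\frac{\|\Psi h\|_1^2}{\rho^2}\Big)\right),\qquad h=x-x_{\rm true}, \tag{4.7}
$$
simultaneously for all $x\in\mathbb R^n$ and all $t\le m$.

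*Proof.* We use the units (3.2). Let $W=24000N\Lambda$. The stopped process $S\omega_{[\min(t,T)]}$ is a martingale, and its final second moment is $\mathbb E\sum_{t\le T}\omega_t^2$. By Lemma 4.4 and the inequalities of Markov and Doob, each of
$$
\sum_{t\le T}\omega_t^2\le W,\qquad\max_{t\le T}\|S\omega_{[t]}\|^2\le W \tag{4.8}
$$
fails with probability at most $0.01$. So with probability at least $0.97$, we have (4.3), (4.4), (4.8), and $T=m$.

The matrix $\Gamma=S^TS-I$ has zero diagonal. For any $f\in\mathbb R^m$, it follows that
$$
f_{[t]}^T\Gamma\omega_{[t]}=\sum_{i\le t}s_i^Tg_i,\qquad g_i=f_i\,S\omega_{[i-1]}+\omega_i\,Sf_{[i-1]} .
$$
If $f\in\mathcal B_t$ or $f=\omega$, then $g_i$ depends only on $e$ and $s_1,\dots,s_{i-1}$. On the event above, $\sum_i\|g_i\|^2\le10W$ in the first case, and $\sum_i\|g_i\|^2\le4W^2$ in the second.

Apply (2.4), with a union bound over the at most $m(N+r)$ vectors in the sets $\mathcal B_t$. Outside a further event of probability $0.02$, we have for all $t$
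$$
\max_{f\in\mathcal B_t}|f^T\Gamma\omega_{[t]}|\le C\sqrt{\frac{W\Lambda}k}\le\frac\delta8,\qquad
|\omega_{[t]}^T\Gamma\omega_{[t]}|\le\frac{CW}{\sqrt k}\le\frac{\delta N}2. \tag{4.9}
$$

By construction,
$$
\widetilde F_t(x)-F_t(x)=(A_{[t]}h-\omega_{[t]})^T\,\Gamma\,(A_{[t]}h-\omega_{[t]}).
$$
By (4.3), the term quadratic in $h$ has absolute value at most $3\theta|h|_t^2\le\frac\delta2|h|_t^2$. By (4.2) and (4.9), the cross term is bounded by $\frac\delta2\sqrt N|h|_t\le\frac\delta4(N+|h|_t^2)$. The remaining term is bounded by $\delta N/2$. The total is at most
$$
\delta(|h|_t^2+N)\le\delta\big(\|A_{[t]}h\|^2+N+\|\Psi h\|_1^2/N\big),
$$
which is (4.7) in the units (3.2). ∎

**Corollary 4.6.** Under the assumptions of Theorem 4.5, the following hold together with probability at least $0.9$.

(a) $\widetilde F$ attains its minimum over $\mathcal K$. Every minimizer $\hat x$ and every solution $x_\rho$ of (1.3) satisfy
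$$
\|A(\hat x-x_\rho)\|^2\le F(\hat x)-F(x_\rho)\le88\,\delta\sigma^2N,\qquad\|A(\hat x-x_{\rm true})\|^2\le54\,\sigma^2N.
$$

(b) For all $\epsilon\ge0$ with $\mathcal R_\epsilon(x_{\rm true})\le\rho$ and all $\lambda\ge12\sigma^2N/\rho$, the functional $\frac12\widetilde F+\lambda\mathcal R_\epsilon$ attains its minimum. Every minimizer $\hat x$ and every minimizer $x_\lambda$ of (1.2) satisfy
$$
\tfrac12\|A(\hat x-x_\lambda)\|^2\le\mathcal J_{\epsilon,\lambda}(\hat x)-\mathcal J_{\epsilon,\lambda}(x_\lambda)\le24\,\delta\lambda\rho .
$$

*Proof.* Put $U=\sigma^2N$ and $\zeta=\|\Psi h\|_1/\rho$. By Lemma 2.2(a) and Chebyshev's inequality, $\Phi\le\sigma^2(2\nu+20\sqrt\nu)\le6U$ with probability at least $0.99$. Assume this and (4.7).

All functionals below are invariant under translation by the common null space of $A$ and $\Psi$. Bounds on $\|Ah\|$ and $\zeta$ over a sublevel set therefore imply that a minimizer exists. The leftmost inequalities in (a) and (b) follow from first-order optimality of $x_\rho$ and $x_\lambda$.

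(a) On $\mathcal K$ we have $\zeta\le2$. Lemma 2.2(b) and (4.7) give
$$
F(x)-F(x_{\rm true})\ge\tfrac12\|Ah\|^2-12U,\qquad
\widetilde F(x)-\widetilde F(x_{\rm true})\ge\tfrac14\|Ah\|^2-\tfrac{27}2U .
$$
Hence $\|Ah\|^2\le24U$ at $x_\rho$, and $\|Ah\|^2\le54U$ at $\hat x$. The errors (4.7) at these two points are at most $29\delta U$ and $59\delta U$. Since $\widetilde F(\hat x)\le\widetilde F(x_\rho)$, the claim follows.

(b) We have $\mathcal R_\epsilon(x)-\mathcal R_\epsilon(x_{\rm true})\ge\rho(\zeta-2)$ and $U\le\lambda\rho/12$. Let $\mathcal G$ be either the full or the summarized functional. Lemma 2.2(b) and (4.7) give
$$
\mathcal G(x)-\mathcal G(x_{\rm true})\ge\frac18\|Ah\|^2+\lambda\rho\Big(\frac{3\zeta}4-\frac52-\frac{2+\zeta^2}{96}\Big).
$$
The right-hand side is positive for $\zeta=4$. The set $\{\mathcal G\le\mathcal G(x_{\rm true})\}$ is convex and contains $x_{\rm true}$, so $\zeta<4$ on it. The same inequality then gives $\|Ah\|^2\le21\lambda\rho$ on this set. At both $\hat x$ and $x_\lambda$, the two functionals therefore differ by at most $\frac\delta2(21\lambda\rho+17U)\le12\delta\lambda\rho$. ∎

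**Remark 2.** For $N$ of order $\nu$, the streaming error in (a) is a fraction $O(\delta)$ of the full-data bound (2.2). In (b), the error is a fraction of the bound $\lambda\rho$ on the regularization term, and it does not involve the misfit $\sigma^2m$. Any given $\lambda>0$ is covered by choosing $\rho$ large enough before the pass, because $\nu\le\operatorname{rank}A$ for all $\rho$. A larger $\rho$ may require more memory.

## 5. Lower bounds on the memory

In this section, $\Psi$ is the first-difference matrix of a rectangular grid with $n$ points in at most three dimensions, and $m\ge n$. We call $(A,x_{\rm true})$ *admissible* if $4\nu+1\le N$ and (2.1) holds with $\beta=\rho$.

A method *uses $\mathcal S$ bits* if its state after each row takes at most $2^{\mathcal S}$ values. It may know all parameters, use unlimited computation and workspace within a step, and read a random string that is not counted. We let the rows arrive in uniformly random order. The bounds then also apply to methods that must work for every order. Probabilities are over the order, the noise, and the random string.

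Choose $n_0=\lfloor n/2\rfloor$ disjoint pairs of neighboring grid points, for example along a Hamiltonian path. Let $u(x)\in\mathbb R^{n_0}$ list the corresponding entries of $\Psi x$, so that $\|u(x)\|_1\le\|\Psi x\|_1$. Conversely, any $u$ is realized by an image $x(u)$ supported on one point of each pair, and
$$
\|\Psi x(u)\|_1\le6\|u\|_1,\qquad\|x(u)\|=\|u\|. \tag{5.1}
$$
The matrices below act on $x$ through $u(x)$ and are padded with zero rows.

**Theorem 5.1.** Let $9\le N\le n$ and $C_1,C_2\ge1$. Suppose that, for every admissible problem, a one-pass method returns with probability at least $0.9$ a vector $\hat x$ with
$$
\|\Psi\hat x\|_1\le C_1\rho,\qquad\|A(\hat x-x_{\rm true})\|\le C_2\sigma\sqrt N. \tag{5.2}
$$
Then it uses at least $Nn/(CC_1^2)$ bits.

*Proof.* We construct problems in which (5.2) reveals one entry of an early row, and the position of that entry is disclosed only by a late row. Put
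$$
M=\Big\lfloor\frac{N-1}8\Big\rfloor,\quad n'=n_0-2M+1\ge\frac n4,\quad K=\lceil12(C_1+2)\rceil,\quad\alpha=\frac{2C_2\sigma\sqrt N}\rho .
$$
Split $u=(u',u'')\in\mathbb R^{n'}\times\mathbb R^{2M-1}$.

*The problems.* Let $\underline b$ be a $(2M-1)\times n'$ matrix with independent entries, uniform on $\{-K,\dots,K-1\}$. Obtain $b$ by adding an independent fair bit, $0$ or $1$, to each entry. Choose a position $(i,j)$ and a sign $\xi$ uniformly, and overwrite $b_{ij}$ by $\xi K$. Let $b_l$ denote row $l$ of $b$, and let $\tilde b$ be row $i$ of $\underline b$ with entry $j$ set to zero. The $2M$ nonzero rows of $A$ are the functionals
$$
\alpha(b_l^Tu'-2MKu_l'')\quad(l=1,\dots,2M-1),\qquad\alpha(\tilde b^Tu'-2MKu_i'').
$$
Let $x_{\rm true}=x(u)$, where the only nonzero entry of $u'$ is $u_j'=\xi\rho/12$, and $u_l''=b_l^Tu'/(2MK)$. Then $\|u\|_1\le\rho/6$ and $\nu\le2M$, so the problem is admissible by (5.1). The noise-free data are zero, except in row $2M$, where the value is $-\alpha K\rho/12$. In particular, the data do not depend on $b$, $i$, $j$, or $\xi$.

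*A solution reveals $\xi$.* Subtract row $2M$ from row $i$. For $\hat u'=u'(\hat x)$, the second bound in (5.2) gives
$$
(b_i-\tilde b)^T\hat u'\ge K\rho/12-\rho .
$$
Apart from entry $j$, all entries of $b_i-\tilde b$ are $0$ or $1$. Thus $\xi K\hat u_j'\ge K\rho/12-\rho-C_1\rho>0$, and $\hat u_j'$ has sign $\xi$.

*Fixing the order.* Call the first $M$ nonzero rows to arrive *early*. With probability greater than $1/4$, row $i$ is early and row $2M$ is not. Conditional on this event, the method reveals $\xi$ with probability at least $0.6$. By averaging, we can fix the order, the noise, and the random string so that row $2M$ is not early and the success probability is at least $0.6$, with $i$ uniform over the early rows.

From now on, $b$ and $\underline b$ refer to the early rows only. The state $X$ after the last early row is a function of $b$. Let $\underline b_{-ij}$ be $\underline b$ without entry $(i,j)$, and let $\mathsf P^{ij}_a$ be the law of $(X,\underline b_{-ij})$ when $b_{ij}$ is overwritten by $a$. Given $(i,j)$, the remaining input is determined by $\underline b_{-ij}$ and by rows independent of the early ones and of $\xi$. A success probability of $0.6$ therefore implies
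$$
\frac1{Mn'}\sum_{i,j}\operatorname{dist}(\mathsf P^{ij}_{-K},\mathsf P^{ij}_K)\ge0.2, \tag{5.3}
$$
where $\operatorname{dist}$ is the total variation distance of probability measures.

*Counting information.* Now consider $X$ when no entry is overwritten. Given $\underline b$, the entries of $b$ are independent. So the conditional mutual informations, in nats, satisfy
$$
\sum_{i,j}I(X;b_{ij}\mid\underline b)\le I(X;b\mid\underline b)\le\mathcal S\log2 .
$$
Since $\underline b_{-ij}$ is independent of $(b_{ij},\underline b_{ij})$, each term equals $I(X,\underline b_{-ij};\,b_{ij}\mid\underline b_{ij})$. Given $\underline b_{ij}=a$, the entry $b_{ij}$ is uniform on $\{a,a+1\}$. Pinsker's inequality, followed by the Cauchy–Schwarz and triangle inequalities, gives
$$
I(X;b_{ij}\mid\underline b)\ge\frac1{2K}\sum_{a=-K}^{K-1}\frac12\operatorname{dist}(\mathsf P_a^{ij},\mathsf P_{a+1}^{ij})^2\ge\frac{\operatorname{dist}(\mathsf P_{-K}^{ij},\mathsf P_K^{ij})^2}{8K^2}.
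$$
With (5.3), we obtain $\mathcal S\log2\ge Mn'/(200K^2)$. Since $M\ge N/16$, the claim follows. ∎

**Remark 3.** By Corollary 4.6(a), Algorithm 3.1 with $\delta=\frac14$ achieves (5.2) with $C_1=1$ and $C_2=8$. For these constants, the problems above have $\Lambda=O(\log m)$. The proof restricts the memory at only one moment, so it also applies to two blocks of rows that are each processed without restriction. In particular, a method that passes $k_{\min}$ vectors of fixed precision between blocks, as s-LM-MM-GKS does, needs $k_{\min}=\Omega(N)$ to succeed on all admissible problems.

**Theorem 5.2.** Let $512\log(2r)\le N\le n$ and $\delta\le1/200$. Suppose that, for every admissible problem, the final state of a one-pass method determines a function $\widetilde F_m$ that satisfies (4.7) for $t=m$ and all $x$ with probability at least $0.9$. Then the method uses at least
$$
\frac nC\min\Big\{n,\ \frac N{\delta^2\log2r}\Big\}\quad\text{bits}.
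$$

*Proof.* Choose units in which $\sigma=1$ and $\rho=N/(16\sqrt{2\log2r})$. Put
$$
\ell=\lfloor\rho^2/N\rfloor\ge1,\qquad M=\min\big\{\lfloor\ell/(100\delta)^2\rfloor,\lfloor n/4\rfloor\big\}\ge4\ell,\qquad n'=n_0-M .
$$
For $G\in\{\pm1\}^{M\times n'}$, let $Ax=[\,I_M,\ G/\sqrt M\,]\,u(x)$ and $x_{\rm true}=0$. Lemma 2.2(c) with $D=0$ and $\tau=1$ gives $\nu\le N/8$, so these problems are admissible. Fix the order, the noise, and the random string so that the method succeeds for at least $90\%$ of the matrices $G$.

Let $f\in\{0,\pm1\}^M$ have $\ell$ nonzero entries, let $\mathbf 1_j$ be a coordinate vector in $\mathbb R^{n'}$, and let $G_j$ be column $j$ of $G$. Consider the four images $x(u)$ with
$$
u=\big(\pm\sqrt{N/\ell}\,f,\ \pm\sqrt N\,\mathbf 1_j\big).
$$
Each has $\|Ax\|^2\le4N$ and $\|\Psi x\|_1\le12\rho$, so its misfit is approximated to within $149\delta N$. Add the four misfits, each multiplied by the product of its two signs. The noise cancels, and the sum is $8Nf^TG_j/\sqrt{\ell M}$. The final state therefore determines $f^TG_j$ to within $75\delta\sqrt{\ell M}<\ell$.

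If two matrices differ in at least $\ell$ entries of column $j$, some $f$ makes their values of $f^TG_j$ differ by $2\ell$. So two successful matrices with the same final state differ in fewer than $\ell\le M/4$ entries of every column. By the entropy bound for binomial sums, each state serves at most $2^{0.82Mn'}$ matrices. Hence $2^{\mathcal S}\ge0.9\cdot2^{0.18Mn'}$, which proves the claim. ∎

## 6. Conclusions and future work

We have determined, up to logarithmic factors, the worst-case memory needed for edge-preserving reconstruction in one pass. It is one vector for each degree of freedom of the regularized fit. With a further factor $\delta^{-2}$, the stored vectors reproduce the full data misfit to a fraction $\delta$ of $\sigma^2\nu$, and this factor is also necessary. The upper bound holds for every forward matrix and every order of the rows.

The upper bound counts real numbers and assumes exact solutions of (3.3) and (3.6), whereas the lower bounds count bits. We have not analyzed rounding errors or inexact inner solves, and we report no numerical experiments. The constants are not optimized. The lower bounds concern the worst case, and structured matrices whose rows can be regenerated may need much less memory.

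Two questions remain for future work. The first is whether (3.3) and (3.6) can be replaced by a few generalized Krylov steps per block. The second is whether, for images with very few edges and well-conditioned measurements, an efficient one-pass method can work with a number of vectors proportional to the number of edges.

## References

[1] M. Pasha, E. de Sturler, and M. E. Kilmer, *A provably convergent MM-GKS variant for large-scale inverse problems*, arXiv:2609.17229, 2026.

[2] A. Lanza, S. Morigi, L. Reichel, and F. Sgallari, *A generalized Krylov subspace method for $\ell_p$-$\ell_q$ minimization*, SIAM J. Sci. Comput., 37 (2015).

[3] J. Jiang, J. Chung, and E. de Sturler, *Hybrid projection methods with recycling for inverse problems*, SIAM J. Sci. Comput., 43 (2021).

[4] T. Okunola, M. Pasha, M. E. Kilmer, J. G. Nagy, and E. de Sturler, *Nonlinear RMM-GKS for large-scale dynamic and streaming inverse problems with uncertain forward operators*, arXiv:2605.06336, 2026.

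[5] J. Chung, M. Chung, J. T. Slagel, and L. Tenorio, *Sampled limited memory methods for massive linear inverse problems*, Inverse Problems, 36 (2020).

[6] J. Steinhardt, S. Wager, and P. Liang, *The statistics of streaming sparse regression*, arXiv:1412.4182, 2014.

[7] B. Shi and J. M. Phillips, *A deterministic streaming sketch for ridge regression*, AISTATS, 2021.

[8] K. L. Clarkson and D. P. Woodruff, *Numerical linear algebra in the streaming model*, STOC, 2009.

[9] M. Pilanci and M. J. Wainwright, *Randomized sketches of convex programs with sharp guarantees*, IEEE Trans. Inform. Theory, 61 (2015).

[10] T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn, and D. P. Woodruff, *Optimal sketching bounds for sparse linear regression*, AISTATS, 2023.

[11] L. Wang, D. P. Woodruff, S. Xie, and S. Zhou, *Space-optimal streaming algorithms via efficient encodings*, arXiv:2611.40650, 2026.

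[12] M. Pilanci and M. J. Wainwright, *Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares*, J. Mach. Learn. Res., 17 (2016).

[13] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford, *Efficient second order online learning by sketching*, NIPS, 2016.

[14] D. Calandriello, A. Lazaric, and M. Valko, *Second-order kernel online convex optimization with adaptive sketching*, ICML, 2017.

[15] K. S. Azoury and M. K. Warmuth, *Relative loss bounds for on-line density estimation with the exponential family of distributions*, Machine Learning, 43 (2001).

[16] J. Kivinen and M. K. Warmuth, *Exponentiated gradient versus gradient descent for linear predictors*, Inform. and Comput., 132 (1997).

[17] J. Steinhardt and P. Liang, *Adaptivity and optimism: An improved exponentiated gradient algorithm*, ICML, 2014.

[18] A. S. Dalalyan, M. Hebiri, and J. Lederer, *On the prediction performance of the Lasso*, Bernoulli, 23 (2017).

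[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, *An information statistics approach to data stream and communication complexity*, J. Comput. System Sci., 68 (2004).

[20] R. J. Tibshirani and J. Taylor, *Degrees of freedom in lasso problems*, Ann. Statist., 40 (2012).

[21] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, COLT, 2016.

[22] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, *A simple tool for bounding the deviation of random matrices on geometric sets*, in Geometric Aspects of Functional Analysis, Springer, 2017; arXiv:1603.00897.
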